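\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fsum}{\sideset{}{'}\sum}

\title{Regular simplices and polygons as exact solutions of unconstrained polarization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the unconstrained polarization problem, $N$ points are placed anywhere in $\R^n$ so that the minimum of their potential on a compact set is as large as possible. We determine all optimal configurations in three situations. For $N=n+1$, the unit sphere or ball, and any nonconstant completely monotonic function of squared distance, they are concentric regular simplices, possibly collapsed to the center. For the Riesz $s$-potential on the unit circle they are concentric regular $N$-gons, for every $N\ge3$ if $s\ge 6$ and for all $N\ge N_0(s)$ if $0<s<6$. This proves a conjecture of Hardin, Petrache and Saff in these ranges. For a Gaussian $e^{-ax^2}$ with $a>1$ and $N\ge N_0(a)$ the same holds on the circle and, under an explicit condition on $a$, on the disc.
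\end{abstract}

\noindent\textbf{Keywords:} maximal polarization, Riesz potentials, Gaussians, regular simplex, regular polygon

\noindent\textbf{MSC Classification:} 31C20, 52A40, 90C47

\section{Introduction}

Imagine a circular track that has to be lit by $N$ identical lamps, and that only its darkest spot counts. If the lamps must stand on the track, one expects equal spacing to be best. If they may stand anywhere, it pays to move them inwards, and it is no longer clear that they should all move by the same amount. Questions of this type are unconstrained polarization problems.

Let $n\ge2$ and let $A\subset\R^n$ be compact. Throughout, the potential function is $f(x)=g(x^2)$, where $g:(0,\infty)\to(0,\infty)$ is nonconstant and completely monotonic, i.e.\ $(-1)^kg^{(k)}\ge0$ for all $k$. We put $g(0)=g(0+)\in(0,\infty]$. The main examples are the Riesz potentials $f(x)=x^{-s}$, $s>0$, and the Gaussians $f(x)=e^{-ax^2}$, $a>0$. A \emph{configuration} is a multiset $C=\{x_1,\dots,x_N\}\subset\R^n$. Its \emph{potential} and its \emph{polarization} are
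\[
U(z,C)=\sum_{j=1}^N f(\|z-x_j\|),\qquad P_A(C)=\min_{z\in A}U(z,C),
\]
and the minimizers $z$ are its \emph{darkest points}. We call $C$ \emph{optimal} if it maximizes $P_A$ among all $N$-point configurations in $\R^n$. Here $A$ will be the unit sphere $\Sp^{n-1}$ or the unit ball $\Ba^n$. Projection onto $\Ba^n$ brings an exterior point closer to all of $A$, and $P_A$ is upper semicontinuous. So optimal configurations exist and lie in $\Ba^n$.

For background we refer to \cite[Ch.~14]{BHS}. If the points are \emph{constrained} to the sphere, several exact solutions are known. Equally spaced points on the circle are optimal for all Riesz potentials by Hardin, Kendall and Saff \cite{HKS}, after the cases $s=2$ in \cite{ABE} and $s=4$ in \cite{ES}. The regular simplex is optimal in every dimension by Borodachov \cite{Bor}.

For the unconstrained problem on spheres and balls, the exact solutions we are aware of are all degenerate: every point sits at the center if $N\le n$, or if $f$ is a Riesz potential with $s\le n-2$ (see \cite{ES} and \cite[Props.~2.1, 2.2]{HPS}). Hardin, Petrache and Saff \cite[Sec.~2.1]{HPS} conjectured that for Riesz potentials on $\Sp^1$ and $N\ge3$ the optimal configurations are regular $N$-gons inscribed in a smaller concentric circle. They verified this under the additional assumption that all points lie on one concentric circle of suitably restricted radius. Rolfes, Sch\"uler and Zimmermann \cite{RSZ} showed that a locally optimal configuration lies in the convex hull of its darkest points, and computed bounds by mixed-integer programming. They asked whether extensions of such conditions can give proofs of optimality on simple sets such as the ball.

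\bigskip

In Section~\ref{sec:dark} we turn a convex hull condition at the darkest points into an upper bound for configurations in the disc whose points have different radii (Proposition~\ref{prop:compare}).

In Section~\ref{sec:simplex} we solve the first nontrivial case $N=n+1$ on the sphere and on the ball, in every dimension and for every $f$ as above (Theorem~\ref{thm:simplex}).

In Section~\ref{sec:riesz} we prove the conjecture of Hardin, Petrache and Saff for all $N\ge3$ if $s\ge6$, and for all but finitely many $N$ for each fixed $s>0$ (Theorem~\ref{thm:riesz}). The cases $0<s<6$, $4\le N<N_0(s)$ remain open.

In Section~\ref{sec:gauss} we treat Gaussians with $a>1$ and $N\ge N_0(a)$ on the circle and, for a range of $a$, on the disc (Theorem~\ref{thm:gauss}).

\section{Darkest points and a comparison principle}\label{sec:dark}

Regular polygons and simplices are always centered at the origin, and their \emph{radius} is the circumradius. For $0\le r\le1$ we put
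\[
K_r(t)=g(1+r^2-2r\cos t),\qquad t_i=\frac{(2i-1)\pi}{N},\qquad M_N(r)=\sum_{i=1}^NK_r(t_i),
\]
\[
T_n(r)=n\,g\Bigl(1+r^2-\frac{2r}{n}\Bigr)+g\bigl((1+r)^2\bigr).
\]
A planar configuration with points $x_j=r_je^{\ii\theta_j}$ thus has $U(e^{\ii t},C)=\sum_jK_{r_j}(t-\theta_j)$.

We first locate the darkest points of our candidates. This is essentially known (cf.\ \cite{Sto,NR,Bor}), and we recall the usual interpolation argument.

\begin{lemma}\label{lem:regular}
A regular $N$-gon of radius $r\le1$ has polarization $M_N(r)$ on $\Sp^1$. A regular simplex of radius $r\le1/n$ has polarization $T_n(r)$ on $\Sp^{n-1}$ and on $\Ba^n$.
\end{lemma}

\begin{proof}
All derivatives of $\phi(u)=g(1+r^2-2ru)$ are nonnegative on $[-1,1)$. Let $q$ be its Hermite interpolant of degree less than $N$ at $\cos t_1,\dots,\cos t_N$. Since $\prod_i(\cos t-\cos t_i)=2^{1-N}(1+\cos Nt)\ge0$, the remainder formula gives $\phi\ge q$ on $[-1,1]$. The sum $\sum_jq(\cos(t-2\pi j/N))$ is independent of $t$, and at $t=\pi/N$ it equals the potential, which is $M_N(r)$.

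For the simplex let $q$ be the quadratic interpolant at $-1,1/n,1/n$. Again $\phi\ge q$. If $rv_j$ are the vertices, with $\|v_j\|=1$, then $\sum_jq(z^\top v_j)$ is constant on the sphere. At $z=-v_1$ it equals the potential, which is $T_n(r)$. Finally, $\|\lambda z-x\|\le\|z-x\|$ whenever $\|z\|=1$, $0\le\lambda\le1$ and $\|x\|\le1/2$. So no interior point is darker.
\end{proof}

On the circle, points of different radii contribute translates of different kernels. We replace these kernels by convex majorants. It then suffices to evaluate the potential of one conveniently chosen arrangement at $N$ points.

\begin{definition}
Let $0<\tau<\pi/N$. A \emph{trial arrangement} consists of \emph{lamps} $\theta_j$ and \emph{test points} $\xi_l$ with
\[
\theta_1<\xi_1<\theta_2<\dots<\theta_N<\xi_N<\theta_1+2\pi,
\]
such that consecutive terms differ by at least $\tau$. Differences $\xi_l-\theta_j$ are read modulo $2\pi$ in $I=[\tau,2\pi-\tau]$.
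\end{definition}

The next statement is a weighted form of the sandwich property of Farkas, Nagy and R\'ev\'esz \cite[Thm.~1.3]{FNR}. We prove it by a separation argument like the one in \cite[Thm.~2.1]{RSZ}.

\begin{proposition}\label{prop:compare}
Let $m>0$ and let $H_1,\dots,H_N:\R/2\pi\Z\to[0,\infty]$ be such that each $\min(H_j,m)$ is Lipschitz. Suppose that some translates of $H_1,\dots,H_N$ have sum at least $m$ everywhere. Let $k_j\in C^1(I)$ be convex with $k_j\ge H_j$ on $I$. Then, after renumbering the kernels, there are weights $w_l\ge0$ with $\sum_lw_l=N$ such that every trial arrangement satisfies
\[
Nm\le\sum_{l=1}^Nw_l\sum_{j=1}^Nk_j(\xi_l-\theta_j).
\]
\end{proposition}

\begin{proof}
Extend $k_j$ affinely to $[0,\tau]$ and $[2\pi-\tau,2\pi]$ with $k_j(0)=k_j(2\pi)=L$. For large $L$ the extension is convex on $[0,2\pi]$ and dominates $\min(H_j,m)$. Let $\theta^0$ maximize $\min_t\sum_jk_j(t-\theta_j)$ over the whole torus, and call the maximum $m^0$. Then $m^0\ge m$. Renumber so that $\theta^0_1\le\dots\le\theta^0_N\le\theta^0_{N+1}=\theta_1^0+2\pi$.

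Some $t$ has distance at least $\tau$ from all $\theta_j^0$, so $m^0$ is bounded independently of $L$. For large $L$ all darkest points therefore lie in the open gaps $(\theta^0_l,\theta^0_{l+1})$. In each gap that contains one, pick a darkest point $\xi_l^0$. Since it is a minimizer, there are subgradients $\sigma_{jl}$ of $k_j$ at $\xi^0_l-\theta^0_j$ with $\sum_j\sigma_{jl}=0$. By convexity,
\begin{equation}\label{eq:tangent}
\sum_jk_j(\xi-\theta_j)\ge m^0-\sum_j\sigma_{jl}(\theta_j-\theta^0_j)
\end{equation}
whenever $\xi-\theta_j\in(0,2\pi)$ for $j\le l$ and $\xi-\theta_j\in(-2\pi,0)$ for $j>l$.

We claim that $0$ lies in the convex hull of the vectors $(\sigma_{jl})_j$. Otherwise there is a $v$ with $\sum_j\sigma_{jl}v_j<0$ for all these $l$. For small $\eps>0$, the potential of $\theta^0+\eps v$ then exceeds $m^0$ near the darkest points by \eqref{eq:tangent}, and elsewhere by continuity. This contradicts maximality.

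Hence $\sum_lw_l\sigma_{jl}=0$ for all $j$ with suitable weights, where $w_l=0$ for gaps without darkest points. Summing \eqref{eq:tangent} with these weights gives the assertion.
\end{proof}

Once the radii are known to agree, the angles are determined by \cite[Thm.~1]{HKS}. It states that for a nonnegative, continuous, nonincreasing and strictly convex function of geodesic distance, exactly the equally spaced configurations maximize the constrained polarization on $\Sp^1$.

\begin{lemma}\label{lem:angles}
Let $0<r<1$ and $K_r''>0$ on $[\tau,\pi]$ for some $0<\tau<\pi/N$. If all points of $C$ have norm $r$ and $P_{\Sp^1}(C)\ge M_N(r)$, then $C$ is a regular $N$-gon.
\end{lemma}

\begin{proof}
For large $L$ the cited theorem applies to $K_r(t)+L\max(\tau-t,0)^2$ on $[0,\pi]$. For this kernel the angles of $C$ have polarization at least $M_N(r)$, and equally spaced angles have polarization at most $M_N(r)$.
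\end{proof}

\section{The regular simplex}\label{sec:simplex}

\begin{theorem}\label{thm:simplex}
Let $n\ge2$, $N=n+1$, and let $A$ be $\Sp^{n-1}$ or $\Ba^n$. For every nonconstant completely monotonic $g$, the optimal configurations are exactly the regular simplices whose radius maximizes $T_n$ on $[0,1/n]$. Radius $0$ means $n+1$ copies of the origin.
\end{theorem}

\begin{proof}
Let $T^*=\max_{[0,1/n]}T_n$. By Lemma~\ref{lem:regular} it suffices to show that a configuration with $U\ge T^*$ on the sphere is such a simplex. This is clear if all $x_j=0$, so assume otherwise. Put
\[
\ell_j(z)=\|x_j\|^2-2z^\top x_j,\qquad G(z)=\sum_jg(1+\ell_j(z)),
\]
with $g=+\infty$ on $(-\infty,0)$. The function $G$ is convex, agrees with $U$ on the sphere, and satisfies $G(0)<T_n(0)\le T^*$. Consequently,
\begin{equation}\label{eq:outside}
G(z)\ge T^*\ \text{ if }\|z\|\ge1,\qquad G(z)>T^*\ \text{ if }\|z\|>1 .
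\end{equation}
If some $v\ne0$ had $v^\top x_j\le0$ for all $j$, then $G\le G(0)$ on the ray through $v$, contradicting \eqref{eq:outside}. So the $x_j$ span a simplex with the origin in its interior. Let $b_j>0$ be the barycentric coordinates of the origin, $r_j=\|x_j\|>0$ and $R^2=\sum_jb_jr_j^2$. Then $z\mapsto(\ell_j(z))_j$ is a bijection from $\R^n$ onto the hyperplane $\sum_jb_j\ell_j=R^2$.

Fix $k$ and let $\tilde r=\min(r_k,1/n)$. We claim that
\begin{equation}\label{eq:vertex}
b_k(r_k^2+2r_k)+(1-b_k)(\tilde r^2-2\tilde r/n)\ge R^2 .
\end{equation}
Otherwise there is a $z$ with $\ell_k(z)=r_k^2+2r_k$ and $\ell_j(z)>\tilde r^2-2\tilde r/n$ for $j\neq k$. Then $G(z)<T_n(\tilde r)\le T^*$. But $z^\top x_k=-r_k$ forces $\|z\|\ge1$, contradicting \eqref{eq:outside}.

With $X=nr_k$, $Y=nR$ and $B=(n+1)b_k$, inequality \eqref{eq:vertex} gives
\[
B\ge1+\frac{Y^2-X^2}{2X}\quad\text{if }X\le1,\qquad
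B\ge\frac{(n+1)(Y^2+1)}{X^2+2nX+1}>\frac{Y^2+1}{X^2+1}\quad\text{if }X>1 .
\]
Let $\delta=\max(1-Y,0)^2$ and $\Delta_k=B(X^2+1-\delta)-(Y^2+1-\delta)$. By the definition of $R$ we have $\sum_k\Delta_k=0$. If $X>1$, then
\[
\Delta_k>\delta\,\frac{X^2-Y^2}{X^2+1}\ge0 .
\]
If $X\le1$, then
\[
\Delta_k\ge\frac{(Y^2-X^2)\bigl((1-X)^2-\delta\bigr)}{2X}\ge0,
\]
and the last inequality is strict unless $X=\min(Y,1)$. So this equality holds for every $k$. Hence all $r_k$ equal $R\le1/n$. Then $B\ge1$ for every $k$, so all $b_k$ equal $1/(n+1)$.

It follows that for each $k$ there is a $z_k$ with $\ell_k(z_k)=R^2+2R$ and $\ell_j(z_k)=R^2-2R/n$ for $j\ne k$. As $G(z_k)=T_n(R)\le T^*$, we have $\|z_k\|\le1$ by \eqref{eq:outside}. Together with $z_k^\top x_k=-R$ this gives $z_k=-x_k/R$. Thus $x_j^\top x_k=-R^2/n$ for $j\ne k$, the simplex is regular, and $T_n(R)=U(z_k,C)\ge T^*$.
\end{proof}

\section{Riesz potentials on the circle}\label{sec:riesz}

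In this section $f(x)=x^{-s}$ and $p=s/2$, so that $K_r(t)=(1+r^2-2r\cos t)^{-p}$.

\begin{theorem}\label{thm:riesz}
For every $s>0$ there is an $N_0(s)$ such that the following holds for $N=3$ and for all $N\ge N_0(s)$: the optimal configurations for $A=\Sp^1$ are exactly the regular $N$-gons whose radius maximizes $M_N$ on $[0,1]$. For $s\ge6$ one can take $N_0(s)=3$.
\end{theorem}

The case $N=3$ is contained in Theorem~\ref{thm:simplex}, since $M_3=T_2$ decreases on $[1/2,1]$. In the other cases it suffices, by Lemma~\ref{lem:regular}, to show that every optimal configuration is a regular polygon.

A point at the wrong radius gives more light to some test points and less to others. We construct trial arrangements that spread its net loss over all of them.

\subsection{Many points}

Fix $s>0$ and let $N$ be large. Put $h=2\pi/N$, $\tau=h/4$, $y=1-r$, and let $[t]$ be the distance from $t$ to $2\pi\Z$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c,c_1>0$, depend only on $s$. The symbol $o(\cdot)$ refers to $N\to\infty$. With
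\[
\Lambda=h^{-s},\qquad Z=\sum_{i=1}^N[t_i]^{-s}
\]
we have $hZ=o(\Lambda)$.

Write $K_r=d^{-p}$, where $d=y^2+r\sigma$ and $\sigma=4\sin^2(t/2)\asymp[t]^2$. Differentiation gives $K_1''\asymp[t]^{-s-2}$ and
\begin{equation}\label{eq:derivs}
|\partial_r\partial_t^mK_r(t)|\lesssim(1+y[t]^{-2})[t]^{-s-m}\qquad(1/2\le r\le1,\ m=0,1,2).
\end{equation}
Moreover, $\partial_r^2K_r=p(p+1)(\sigma-2y)^2d^{-p-2}-2pd^{-p-1}$. For $y\le\delta_1h$ with $\delta_1\le1$ this yields
\[
M_N''(r)\le O(Z+\delta_1^2\Lambda h^{-2})-c\Lambda h^{-2}.
\]
Fix $\delta_1$ so small that $-M_N''\gtrsim\Lambda h^{-2}$ on $[1-\delta_1h,1]$, and let $r_*$ maximize $M_N$ on this interval. Since $-M_N'(1)=pM_N(1)\asymp Z$, we obtain on this interval
\begin{equation}\label{eq:rstar}
0<1-r_*\lesssim h^2Z/\Lambda=o(h),\qquad M_N(r_*)-M_N(r)\gtrsim\Lambda h^{-2}(r-r_*)^2 .
\end{equation}
By \eqref{eq:derivs} and \eqref{eq:rstar}, the kernel $K_*=K_{r_*}$ satisfies $K_*''\asymp[t]^{-s-2}$ on $I$. For $e\in C^2(I)$ define
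\[
\cS(e)=\sum_{i=1}^Ne(t_i),\qquad \cQ(e)=\sum_{i=1}^{N-1}[ih]^{s+2}\max_{t_i\le t\le t_{i+1}}e'(t)^2 .
\]

We know nothing about the weights in Proposition~\ref{prop:compare}. The following lemma handles all of them, by widening the gaps that carry large weights.

\begin{lemma}\label{lem:trial}
There are $\delta_0,L_0>0$, depending only on $s$, with the following property. Let $k_j=K_*+e_j$ with $e_j\in C^2(I)$ and $|e_j^{(m)}|\le\delta_0[t]^{-s-m}$ for $m=1,2$. Then the $k_j$ are convex, and for all weights $w_l\ge0$ of sum $N$ there is a trial arrangement with
\[
\sum_{l,j}w_lk_j(\xi_l-\theta_j)\le NM_N(r_*)+\sum_j\bigl(\cS(e_j)+L_0\cQ(e_j)\bigr).
\]
\end{lemma}

\begin{proof}
For small $\delta_0$ we have $k_j''\asymp[t]^{-s-2}$. Let $0<\eta\le1/4$ be a constant to be chosen and $z_l=\eta(w_l-1)\ge-\eta$. Take $\theta_{l+1}-\theta_l=h(1+z_l)$, continued periodically, and let $\xi_l$ be the midpoints. Put $q(u)=\min(u^2,|u|)$.

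Fix $j$, write $k=k_j$ and let $D_i=\theta_{j+i}-\theta_j-ih$, so that $D_0=D_N=0$. Lamp $j$ contributes
\[
V_j=\sum_{i=1}^N\Bigl(1+\frac{D_i-D_{i-1}}{\eta h}\Bigr)\,k\Bigl(\frac{\alpha_i+\beta_i}{2}\Bigr),\qquad\alpha_i=t_i+D_{i-1},\quad\beta_i=t_i+D_i .
\]
Since $-\eta ih\le D_i\le\eta(N-i)h$, every $t$ between $\alpha_i$ and $\beta_i$ lies in $I$ and has $[t]\ge[t_i]/2$. By convexity $k(\frac{\alpha_i+\beta_i}2)\le\frac12(k(\alpha_i)+k(\beta_i))$. Furthermore,
\[
(\beta_i-\alpha_i)\,k\Bigl(\frac{\alpha_i+\beta_i}2\Bigr)\le\int_{\alpha_i}^{\beta_i}k+O\bigl(\eta h^3[t_i]^{-s-2}q(z_{j+i-1})\bigr).
\]
Indeed, if $\beta_i-\alpha_i=hz_{j+i-1}$ is nonnegative, this holds without error term by convexity. Otherwise $|z_{j+i-1}|\le\eta$, and we use the error bound of the midpoint rule. Collecting the terms that involve $D_i$ gives
\begin{equation}\label{eq:Vj}
V_j\le M_N(r_*)+\cS(e_j)+\sum_{i=1}^{N-1}F_i(D_i)+O\Bigl(h^2\sum_{i=1}^N[t_i]^{-s-2}q(z_{j+i-1})\Bigr),
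\end{equation}
where
\[
F_i(D)=\frac{k(t_i+D)-k(t_i)+k(t_{i+1}+D)-k(t_{i+1})}{2}-\frac1{\eta h}\int_0^D\bigl(k(t_{i+1}+u)-k(t_i+u)\bigr)\,du .
\]

Let $D$ lie between $0$ and $D_i$. The interval from $t_i+D$ to $t_{i+1}+D$ is contained in $I$, and $k''\asymp[ih+D]^{-s-2}$ on it. Now $F_i''(D)$ is the mean of $k''$ at its two endpoints minus $1/\eta$ times the mean of $k''$ over the interval. For small $\eta$ we therefore have $F_i''(D)\le-(c/\eta)([ih]+|D|)^{-s-2}$. Integrating twice,
\[
F_i(D_i)\le F_i'(0)D_i-\frac{2c_1}{\eta}[ih]^{-s}q(u_i),\qquad u_i=\frac{D_i}{[ih]},
\]
with $c_1$ independent of $\eta$.

The part of $F_i'(0)$ that comes from $K_*$ does not depend on $j$. For fixed $i$ the $D_i$ sum to zero over $j$, so this part drops out of $\sum_jV_j$. The part that comes from $e_j$ contributes at most $(2/\eta)[ih]^{-s}\eps_i|u_i|$, where
\[
\eps_i=[ih]^{s+1}\max_{t_i\le t\le t_{i+1}}|e_j'(t)|\le2^{s+1}\delta_0 .
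\]
If $2^{s+2}\delta_0\le c_1$, then $2\eps_i|u|-c_1q(u)\le\eps_i^2/c_1$ for all $u$. So half of the negative term reduces these contributions to $\cQ(e_j)/(c_1\eta)$.

Of the other half we keep only $i=1$, which sums over $j$ to $-(c_1/\eta)\Lambda\sum_jq(z_j)$. The error terms in \eqref{eq:Vj} sum to $O(\Lambda\sum_jq(z_j))$ and are absorbed if $\eta$ is small. The lemma follows with $L_0=1/(c_1\eta)$.
\end{proof}

Next we provide a suitable majorant for each radius.

\begin{lemma}\label{lem:majorant}
There is a $y_0=y_0(s)\in(0,1/2)$ such that the following holds for large $N$. Let $r\in[0,1]$, and assume $1-r\le y_0$ if $s<1$. Then there is an $e_r\in C^2(I)$ with
\[
K_*+e_r\ge K_r,\qquad|e_r^{(m)}|\le\tfrac12\delta_0[t]^{-s-m}\quad(m=1,2),\qquad\cS(e_r)+2L_0\cQ(e_r)\le0,
\]
and the last inequality is strict unless $r=r_*$.
\end{lemma}

\begin{proof}
We choose small constants $\delta\le\delta_1$, $\vartheta$ and $y_0$, in this order.

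\emph{Case $y\le\delta h$.} Take $e_r=K_r-K_*$. By \eqref{eq:derivs},
\[
|e_r^{(m)}|\lesssim(h+\delta^2)[t]^{-s-m},\qquad\cQ(e_r)\lesssim(r-r_*)^2(Z+\delta^2\Lambda h^{-2}).
\]
For small $\delta$ the claim follows from \eqref{eq:rstar}. The same estimate gives $\cQ(K_1-K_*)=o(\Lambda)$.

\emph{Case $\delta h<y\le y_0$.} Let $B=K_1-(\sigma+y^2)^{-p}$. Then $B\asymp\min(1,y^2[t]^{-2})[t]^{-s}$ and $|B^{(m)}|\lesssim B[t]^{-m}$. Take
\[
e_r=(K_1-K_*)+(r^{-p}-1)K_1-\vartheta r^{-p}B .
\]
Then $K_*+e_r\ge r^{-p}(\sigma+y^2)^{-p}\ge K_r$ and $|e_r^{(m)}|\lesssim(o(1)+y_0+\vartheta)[t]^{-s-m}$. Since $M_N(1)\le M_N(r_*)$,
\[
\cS(e_r)\le O(yZ)-\vartheta\cS(B),\qquad\cQ(e_r)\lesssim o(\Lambda)+y^2Z+\vartheta^2\cS(B),\qquad\cS(B)\gtrsim\delta^2\Lambda .
\]
It remains to see that $yZ/\cS(B)$ is as small as we wish. For $y\le h$ this follows from $hZ=o(\Lambda)$. For $y>h$ and $s'=\min(s,1/2)$ we have
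\[
\cS(B)\gtrsim\sum_{t_i\le y}t_i^{-s}\gtrsim y^{1-s'}Z,
\]
because $\sum_{i\le L}i^{-s}/\sum_{i\le N}i^{-s}$ is nondecreasing in $s$ for $L\le N$. Thus $yZ\lesssim y_0^{s'}\cS(B)$.

\emph{Case $y>y_0$ and $s\ge1$.} Here $K_r\le y_0^{-s}$, and we take $e_r=y_0^{-s}-\vartheta K_*$. The derivative bounds hold for small $\vartheta$, and
\[
\cS(e_r)+2L_0\cQ(e_r)\le Ny_0^{-s}-c\vartheta Z+O(\vartheta^2Z)<0
\]
because $Z/N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riesz} for large $N$]
Let $C=\{r_je^{\ii\theta_j}\}$ be optimal and $P=P_{\Sp^1}(C)$, so that $P\ge\max M_N$. Suppose first that Lemma~\ref{lem:majorant} applies to all $r_j$. Then Proposition~\ref{prop:compare} and Lemma~\ref{lem:trial} give $P\le M_N(r_*)$, with strict inequality unless all $r_j=r_*$. So all $r_j=r_*$, and Lemma~\ref{lem:angles} finishes the proof.

It remains to exclude that $s<1$ and that $\nu\ge1$ points have $r_j<1-y_0$. The mean value of $K_r$ is $\mu(r)=\sum_{m\ge0}\binom{-p}{m}^2r^{2m}$. It is strictly increasing in $r$, and $\mu(1)<\infty$. We have
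\[
(1+o(1))N\mu(1)=M_N(1)\le P\le\sum_j\mu(r_j),
\]
and hence $\nu=o(N)$.

Let $\phi(t)$ be the potential of these $\nu$ points at $e^{\ii t}$. It is $O(\nu)$ together with its first two derivatives. We share it among the other $N'=N-\nu$ points by giving them the kernels $H_j=K_{r_j}+\phi_j$, where $\phi_j(t)=\phi(\theta_j+t)/N'$. This does not change the total potential.

Now apply Proposition~\ref{prop:compare} and both lemmas with $N'$ in place of $N$ and with $e_j=e_{r_j}+\phi_j$. This is allowed because $\nu/N'\to0$. Since $\cS(\phi_j)\le\nu\mu(1-y_0)+O(\nu/N)$ and $\cQ(e_j)\le2\cQ(e_{r_j})+O(\nu^2/N)$, we get
\begin{equation}\label{eq:deep}
P\le M_{N'}(r')+\nu\mu(1-y_0)+O(\nu^2/N),
\end{equation}
where $r'\in(0,1)$ is the radius $r_*$ belonging to $N'$.

The formula $d^{-p}=\frac{\sin\pi p}{\pi}\int_0^\infty\lambda^{-p}(d+\lambda)^{-1}d\lambda$ shows that $K_{r'}$ is a positive mixture of the kernels $|e^{\ii t}-\rho|^{-2}$, $0<\rho<1$. For each of these,
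\[
\frac1N\sum_{i=1}^N|e^{\ii t_i}-\rho|^{-2}=\frac{1-\rho^N}{(1+\rho^N)(1-\rho^2)}
\]
increases with $N$. Therefore $M_{N'}(r')\le\frac{N'}{N}M_N(r')\le\frac{N'}{N}P$. Now \eqref{eq:deep} gives $P/N\le\mu(1-y_0)+o(1)$, which contradicts $P/N\to\mu(1)$.
\end{proof}

\subsection{Exponents $s\ge6$}

Now let $p\ge3$ and $N\ge4$. Put $\beta=\pi/N$, $S=\sin\beta$ and $\tau=0.9\beta$. We write $\sum'$ for a sum over the \emph{far} indices, that is, all $i\ge2$ with $t_i\le\pi$, where a term with $t_i=\pi$ has weight $1/2$. Thus $M_N(r)=2K_r(\beta)+2\sum'K_r(t_i)$.

Let $m_i=\sin\min(0.9t_i,\pi/2)$. Then $K_r(t)\le m_i^{-s}$ for all $r\in[0,1]$ and $0.9t_i\le t\le3\pi/2$. We claim that
\begin{equation}\label{eq:envelope}
\fsum(S/m_i)^s\le2^{-p}.
\end{equation}
As $m_i\ge\sin2\beta\ge\sqrt2S$, it suffices to show $\sum'(S/m_i)^4\le1/4$. For $N=4$ this is an equality. On $(0,\pi/2]$ we have $t^2\cos t\le\sin^2t$, hence $\sin^{-4}t\le1+2t^{-4}$. For $N\ge5$ the sum is therefore at most
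\[
\tfrac12(N-2)S^4+2\cdot0.9^{-4}\sum_{i\ge2}(2i-1)^{-4}\le0.18+0.045 .
\]

Let $r_*$ now be any maximizer of $M_N$ on $[0,1]$, and put
\[
d_i=1+r_*^2-2r_*\cos t_i,\qquad\kappa=\cos\beta-r_*,\qquad\omega_i=(d_1/d_i)^p,\qquad\Omega=\fsum\omega_i .
\]

\begin{lemma}\label{lem:constants}
We have $0\le\kappa\le0.023S^2$, $r_*\ge0.695$, $d_1\le1.0003S^2$ and $\Omega\le0.012\cdot4.9^{3-p}$. Moreover, $d_i\ge4.9d_1$ for all far indices $i$.
\end{lemma}

\begin{proof}
Since $M_N$ decreases on $[\cos\beta,1]$, we have $\kappa\ge0$. From $M_N(r_*)\ge M_N(\cos\beta)\ge2S^{-s}$ and \eqref{eq:envelope} we get $d_1\le(8/7)^{1/3}S^2$. As $d_1=S^2+\kappa^2$, this gives $r_*\ge0.55$ and $d_1\le1.05S^2$. Thus $M_N'(r_*)=0$, which reads
\begin{equation}\label{eq:critical}
\frac{\kappa}{d_1}=\fsum\omega_i\,\frac{r_*-\cos t_i}{d_i}.
\end{equation}
Since $2r_*(r_*-\cos t_i)\le d_i$, it follows that $\kappa\le d_1\Omega/(2r_*)$. We also have
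\[
d_2=d_1+8r_*S^2\cos\beta,\qquad d_i\ge4r_*t_i^2/\pi^2\ge4r_*(2i-1)^2S^2/\pi^2 .
\]
Use the first relation for $i=2$ and the second for $i\ge3$, with $\sum_{i\ge3}(2i-1)^{-6}<7.54\cdot10^{-5}$. This gives $\Omega\le0.0161+0.0079$, and the bounds on $\kappa$, $r_*$ and $d_1$ follow. Inserting these once more yields $d_2\ge4.9d_1$ and $\sum'(d_1/d_i)^3\le0.0085+0.0034$.
\end{proof}

We measure radial and angular deviations by $a$ and $u$, where
\[
r=r_*+a\sqrt{d_1/p},\qquad t=t_i(1+\lambda u),\qquad\lambda=\frac{d_1}{s\,r_*S\beta}\le\frac{1.44}{s},\qquad|u|\le\frac14 .
\]
In particular $|\lambda u|\le0.06$. For far indices put
\[
A_i=\frac{2(r_*-\cos t_i)\sqrt{pd_1}}{d_i},\qquad B_i=\frac{s\lambda\,r_*t_i\sin t_i}{d_i}.
\]
Then $A_i^2\le4p/4.9$, so $\sum'\omega_i|A_i|\le0.02$. From $d_i\ge4r_*\sin^2(t_i/2)$ we get $0\le B_i\le1.44$. By \eqref{eq:critical},
\[
\gamma:=2\kappa\sqrt{p/d_1}=\fsum\omega_iA_i\in[0,0.02].
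\]

Call a radius \emph{tame} if $\frac34a^2-\gamma a\le\frac14$, which implies $|a|\le0.6$, and \emph{stray} otherwise. Let $r_0$ be the smallest tame radius. To a radius $r$ we assign the majorant
\[
k=K_r\quad\text{if }r\ge r_0,\qquad k=\max_{0\le\rho\le r_0}K_\rho\quad\text{if }r<r_0,
\]
and the numbers
\[
(a^\circ,\psi^\circ,q)=\begin{cases}(a,\ \frac34a^2,\ a^2)&\text{if $r$ is tame,}\\ (0,\ \frac14,\ 0.36)&\text{if $r$ is stray,}\end{cases}\qquad\psi=\psi^\circ-\gamma a^\circ=\min\bigl(\tfrac34a^2-\gamma a,\tfrac14\bigr).
\]
Finally, let $\chi(u)=u-0.36u^2$ and $E_i=d_1^pm_i^{-s}$. By \eqref{eq:envelope} and Lemma~\ref{lem:constants} we have $\sum'E_i\le0.126$.

\begin{lemma}\label{lem:nearfar}
Let $r\in[0,1]$ and $|u|\le1/4$.
\begin{enumerate}
\item The majorant $k$ is convex and $C^1$ on $I$. If $r\ge r_0$, then $K_r''>0$ on $I$.
\item We have $d_1^p\,k(\beta(1+\lambda u))\le(1+\chi(u)+\psi)^{-1}$.
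\item There are $c',c''\ge0$, depending only on $p$, with $\Omega c'\le0.37$ and $\Omega c''\le0.2$, such that the following holds. For far $i$, the number $d_1^p\,k(t_i(1+\lambda u))$ is at most $E_i$ and at most $\omega_i+L+R$, where
\[
L=-\omega_i(A_ia^\circ+B_iu),\qquad R=\begin{cases}\omega_i(c'a^2+c''u^2)&\text{if $r$ is tame,}\\ E_i&\text{if $r$ is stray.}\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d=1+r^2-2r\cos t$ and $\alpha=r-r_*$.

1. The inequality $K_r''>0$ means $2(p+1)r\sin^2t>d\cos t$, which is clear if $\cos t\le0$. For $\tau\le t<\pi/2$ we use $d\le(1-r)^2+rt^2$ and $t^2\cos t\le\sin^2t$. It then suffices that $(1-r)^2/r<(2p+1)\tau^2$. This holds for $r\ge r_0$, because
\[
1-r_0\le\beta^2/2+\kappa+0.6\sqrt{d_1/3}\le0.76\beta,\qquad r_0\ge0.4 .
\]
For $r<r_0$ the function $k(t)=\operatorname{dist}(e^{\ii t},[0,r_0])^{-s}$ is $C^1$. It consists of pieces of the convex functions $K_{r_0}$, $|\sin t|^{-s}$ and $1$.

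2. For $t=\beta(1+\lambda u)$ we have $\cos t\le\cos\beta-S\beta\lambda u$. Since $|\alpha|/r_*\le0.6|a|$ and $0.6|au|\le\frac14a^2+0.36u^2$, we get
\[
p\Bigl(\frac d{d_1}-1\Bigr)\ge a^2-\gamma a+\frac{r}{r_*}u\ge\chi(u)+\frac34a^2-\gamma a .
\]
Bernoulli's inequality gives the claim for $K_r$. It carries over to the maximum over $\rho\le r_0$, as all these radii have $\psi=1/4$.

3. The bound $E_i$ is clear. It also settles the stray case, since $|B_iu|\le1$. Let $r$ be tame and $V=t_i\lambda u$. Using $\cos t_i-\cos(t_i+V)\ge V\sin t_i-V^2/2$ and $\alpha^2+2\alpha V\sin t_i\ge-V^2$, we find
\[
d\ge d_i+2\alpha(r_*-\cos t_i)+2r_*V\sin t_i-2V^2 .
\]
With $t_i^2/d_i\le\pi^2/(4r_*)$ this becomes $p(d/d_i-1)\ge Y:=A_ia+B_iu-1.23u^2$. Here
\[
|Y|\le|A_ia|+1.75|u|\le p/2,\qquad Y^2\le3.5A_i^2a^2+4.29u^2 .
\]
For $|Y|\le p/2$ the binomial series gives $(1+Y/p)^{-p}\le1-Y+c_pY^2$ with $c_p=2^{p+2}/p^2$. So we may take $c'=14pc_p/4.9$ and $c''=4.29c_p+1.23$. By Lemma~\ref{lem:constants}, the resulting bounds on $\Omega c'$ and $\Omega c''$ are largest for $p=3$, where they are below $0.366$ and $0.198$.
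\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riesz} for $s\ge6$]
Let $r_1,\dots,r_N\in[0,1]$ be given in any order and not all equal to $r_*$, and let $k_j$ be their majorants. We construct a trial arrangement with
\begin{equation}\label{eq:goal}
\sum_jk_j(\xi_l-\theta_j)<M_N(r_*)=2d_1^{-p}(1+\Omega)\qquad\text{for all }l .
\end{equation}
By Proposition~\ref{prop:compare}, all radii of an optimal configuration then equal $r_*$, and Lemma~\ref{lem:angles} finishes the proof.

\emph{The fixed point.} There are $2N$ arcs, each joining a lamp $j$ to a neighboring test point $l$. We give them the lengths $\beta(1+\lambda u_{jl})$, where $u\in[-\frac14,\frac14]^{2N}$. This defines a trial arrangement if $u$ has mean zero. The $i$-th lamp on either side of $\xi_l$ is then reached after an arc of length $t_i(1+\lambda\bar u)$, where $\bar u$ is the mean of $2i-1$ consecutive entries of $u$.

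Form the terms $L$ and $R$ of Lemma~\ref{lem:nearfar} for this lamp and this $\bar u$. Apply $\sum'$, average over the two sides, and call the results $L_l$ and $R_l\ge0$. These are continuous functions on the whole cube, and $|L_l|\le0.017$. Put
\[
\phi_l=\min(L_l+R_l,\,0.126),\qquad\Phi_l=\frac{\phi_l}{1-\phi_l}\in[-0.017,\,0.145].
\]
As $-0.001\le\psi_j\le\frac14$, there is a unique $v_{jl}\in[-\frac14,0.155]$ with
\[
\chi(v_{jl})=\Phi_l-\psi_j .
\]
We write $\langle\cdot\rangle$ for the mean and $\|\cdot\|$ for the quadratic mean over the $2N$ arcs. Map $u$ to $v+\eps(\frac14-v)$. Here $\eps=0$ if $\langle v\rangle\ge0$, and otherwise $\eps\in(0,1)$ is chosen so that the image has mean zero. This is a continuous map of the cube to itself. By Brouwer's theorem it has a fixed point $u$.

Suppose that $\langle v\rangle<0$ at this point. Then $u$ defines a trial arrangement and $u_{jl}>v_{jl}$ for all arcs. By Lemma~\ref{lem:nearfar}, each of the two lamps next to $\xi_l$ contributes less than $d_1^{-p}(1+\Phi_l)^{-1}=d_1^{-p}(1-\phi_l)$. The other lamps contribute at most $2d_1^{-p}(\Omega+\phi_l)$ in total. This is \eqref{eq:goal}.

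\emph{The case $\langle v\rangle\ge0$ does not occur.} In this case $u=v$. Let $Q=\langle q\rangle>0$ and write $\|u\|=x\sqrt Q$. For fixed $i$, the $2N$ window means $\bar u$ have mean $\langle u\rangle\ge0$ and quadratic mean at most $\|u\|$. Moreover, $0.126=0.35\cdot0.36$ and $\frac14-0.126\ge0.34\cdot0.36$. Hence
\begin{equation}\label{eq:means}
\begin{gathered}
\|L\|\le(0.02+0.018x)\sqrt Q,\qquad\langle R\rangle\le(0.37+0.2x^2)Q,\\
\langle L\rangle\le-\gamma\langle a^\circ\rangle,\qquad\langle R-\psi^\circ\rangle\le(0.2x^2-0.34)Q .
\end{gathered}
\end{equation}
If $\phi_l\le0$, then $|\Phi_l|\le|\phi_l|\le|L_l|$. If $\phi_l>0$, then
\[
\phi_l^2\le\phi_lL_l+0.126R_l\le0.15\phi_l^2+\tfrac53L_l^2+0.126R_l .
\]
In both cases $\phi_l^2\le2L_l^2+0.15R_l$. Therefore
\[
\|\phi\|^2\le H(x)Q,\qquad H(x)=2(0.02+0.018x)^2+0.15(0.37+0.2x^2).
\]

On $[-\frac14,0.155]$ we have $|u|\le1.06|\chi(u)|$. Also $\Phi^2\le1.31\phi^2$ and $(\psi^\circ)^2\le0.2025q$. Splitting $\Phi$ into its positive and negative part gives
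\[
|\chi(u)|\le\sqrt{1.31\phi^2+0.2025q}+|L|+\gamma|a^\circ|
\]
on every arc, and thus
\[
x\le1.06\Bigl(\sqrt{1.31H(x)+0.2025}+0.04+0.018x\Bigr).
\]
The right-hand side divided by $x$ is decreasing, and at $x=0.65$ the right-hand side is less than $0.64$. So $x<0.65$ and $H(x)<0.071$.

Finally we average the identity $u=0.36u^2+\Phi-\psi$. With $\Phi\le L+R+1.15\phi^2$ and \eqref{eq:means} we obtain
\[
\langle u\rangle\le\bigl(0.56x^2+1.15H(x)-0.34\bigr)Q\le(0.237+0.082-0.34)Q<0,
\]
a contradiction.
\end{proof}

\section{Gaussians on the circle and the disc}\label{sec:gauss}

Let $f(x)=e^{-ax^2}$. In terms of the modified Bessel functions $I_m$,
\[
K_r(t)=\sum_{m\in\Z}c_{|m|}(r)e^{\ii mt},\qquad c_m(r)=e^{-a(1+r^2)}I_m(2ar).
\]
The product formula for $I_0$ gives $J(x):=I_1(x)/(xI_0(x))=\sum_k2/(x^2+j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_0$. So $J(0)=1/2$ and $J'<0$ on $(0,\infty)$. Moreover, $xJ(x)<1$ and
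\[
c_0'(r)=2ar\,c_0(r)\bigl(2aJ(2ar)-1\bigr).
\]
For $a\le1$ the mean value $c_0$ is largest at $r=0$, so $N$ copies of the origin are optimal. For $a>1$ it has a unique maximizer $\rho\in(0,1)$, with $2aJ(2a\rho)=1$ and $c_0''(\rho)<0$.

\begin{theorem}\label{thm:gauss}
For every $a>1$ there is an $N_0(a)$ such that, for $N\ge N_0(a)$, the optimal configurations for $A=\Sp^1$ are exactly the regular $N$-gons whose radius maximizes $M_N$ on $[0,1]$. If $I_0(2a\rho)<e^a$, the same holds for $A=\Ba^2$.
\end{theorem}

The last condition holds for $a$ close to $1$, since then $\rho$ is close to $0$. Numerically, it holds up to $a\approx2.18$. The proof first shows that an optimal configuration is very close to regular and then argues locally. Faulhuber and Steinerberger \cite{FS} used this two-step Fourier approach for periodic configurations on the line, where no radii occur.

\begin{proof}
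Constants depend only on $a$, and $X\preceq Y$ means $X\le e^{O(N)}Y$. Let $\eps=1/N!$. The power series of $I_m$ gives $c_m(r)\asymp(ar)^m/m!$. On $[\rho/2,1]$ it also gives $|c_m'|\lesssim(m+1)c_m$, and $\sqrt\eps\preceq c_m$ for $m\le N/2$. The function
\[
M_N/N=c_0+2\sum_{l\ge1}(-1)^lc_{lN}
\]
differs from $c_0$ by $\preceq\eps$ in $C^2[0,1]$. So a maximizer $r_*$ of $M_N$ has $|r_*-\rho|\preceq\sqrt\eps$, and $M_N(r_*)-M_N(r)\gtrsim N(r-r_*)^2$ near $\rho$.

Let $C=\{r_je^{\ii\theta_j}\}$ be optimal, so that $F(t)=U(e^{\ii t},C)-M_N(r_*)\ge0$. Its mean value is $\hat F(0)=\sum_jc_0(r_j)-M_N(r_*)\ge0$. It follows that $\hat F(0)\preceq\eps$ and $|r_j-\rho|\preceq\sqrt\eps$. From $|\hat F(m)|\le\hat F(0)$ we then get
\[
\Bigl|\sum_je^{\ii m\theta_j}\Bigr|\preceq\sqrt\eps\qquad(1\le m\le N/2).
\]
By Newton's identities, the same bound holds for the elementary symmetric functions $e_m$ of the numbers $e^{\ii\theta_j}$. It extends to $1\le m\le N-1$ because $|e_{N-m}|=|e_m|$. Apply Rouch\'e's theorem to $\prod_j(z-e^{\ii\theta_j})$. After rotating and renumbering we have
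\[
\theta_j=2\pi j/N+u_j,\qquad r_j=r_*+\alpha_j,\qquad\sum_ju_j=0,\qquad\|u\|+\|\alpha\|\preceq\sqrt\eps,
\]
with Euclidean norms.

Now consider the discrete coefficients $\tilde F(m)=\frac1N\sum_kF(t_k)e^{-\ii mt_k}=\sum_{l\in\Z}(-1)^l\hat F(m+lN)$. They satisfy $|\tilde F(m)|\le\tilde F(0)$, and
\[
0\le\tilde F(0)=\sum_j\Bigl(c_0(r_j)+2\sum_{l\ge1}(-1)^lc_{lN}(r_j)\cos(lNu_j)\Bigr)-M_N(r_*)\le-c\|\alpha\|^2+e^{O(N)}\eps\|u\|^2
\]
with $c>0$. Hence $\|\alpha\|\preceq\sqrt\eps\|u\|$ and $\tilde F(0)\preceq\eps\|u\|^2$.

For $1\le m\le N/2$ and $\hat u(m)=\sum_ju_je^{-2\pi\ii mj/N}$, Taylor expansion gives
\[
|\tilde F(m)+\ii b_m\hat u(m)|\preceq c_m(r_*)(\|\alpha\|+\|u\|^2),\qquad b_m=\sum_{l\in\Z}(-1)^l(m+lN)c_{|m+lN|}(r_*).
\]
In $b_m$ the terms $l=0,-1$ are positive, and all others have index at least $m+N$. So $b_m\ge c_m(r_*)/2$ for large $N$, and $|\hat u(m)|\preceq\sqrt\eps\|u\|$. Since $u$ is real and $\hat u(0)=0$, Parseval's identity yields $\|u\|\preceq\sqrt\eps\|u\|$. For large $N$ this forces $u=0$ and then $\alpha=0$. This proves the statement on the circle.

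As $N\to\infty$, the potential of this polygon, divided by $N$, converges in $C^1(\Ba^2)$ to $W(\|z\|)$, where $W(R)=e^{-a(R^2+\rho^2)}I_0(2a\rho R)$. The logarithmic derivative
\[
W'(R)/W(R)=2aR\bigl(2a\rho^2J(2a\rho R)-1\bigr)
\]
changes sign at most once, from positive to negative, and it is negative at $R=1$. The condition $I_0(2a\rho)<e^a$ says $W(0)>W(1)$, so $W>W(1)$ on $[0,1)$. For large $N$ all darkest points of the polygon in $\Ba^2$ therefore lie on $\Sp^1$. Since $P_{\Ba^2}\le P_{\Sp^1}$, the statement on the disc follows.
\end{proof}

\section{Outlook}

We have not proved the conjecture of Hardin, Petrache and Saff for $0<s<6$ and $4\le N<N_0(s)$, and we have not computed $N_0(s)$. The threshold $6$ comes from estimates that are uniform in $N$, and treating small $N$ separately should lower it. Small $s$ seems to need another idea. For fixed $N\ge4$ the best radius becomes small as $s\to0$, and $K_r$ is then no longer convex at $\pi/N$. So no convex majorant is tight.

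Proposition~\ref{prop:compare} removes the angles from the problem: an upper bound follows from one trial arrangement for each ordered list of radii. Combined with a discretization of the radii in the spirit of \cite{RSZ}, this could settle some of the remaining cases by computer.

Finally, it would be interesting to know whether Theorems~\ref{thm:riesz} and~\ref{thm:gauss} have a common extension to other completely monotonic functions of squared distance, as Theorem~\ref{thm:simplex} provides for $N=3$.

\end{document}
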